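\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\near}[1]{\left\langle #1\right\rangle}
\newcommand{\MV}{\mathit{MV}}
\newcommand{\EV}{\mathit{EV}}

\begin{document}
\mainmatter

\title{Optimal Mediation in the Extended\\ El Farol Game: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Mediation in the Extended El Farol Game}
\institute{}
\maketitle

\begin{abstract}
A mediator gives private advice that no player gains by ignoring.
Mitsche, Saad and Saia determined the best mediator for a non-atomic
El Farol game with symmetric players, in which the cost of going to the
bar falls linearly to zero and then rises linearly as attendance grows.
Their proof improves a mediator by a sequence of exchanges and takes
fifteen lemmas.

In this paper, we give a short, self-contained proof of their theorem for
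all parameters of that game, including the formulas for the
\emph{Mediation Value} and the \emph{Enforcement Value}. We combine the
social cost and one incentive constraint into a single function made of
two parabolic arcs. The proposed mediator is optimal because it uses only
points where this function is largest.
\end{abstract}

\section{Introduction}

Selfish players can settle in an equilibrium that is costly for all of
them. A mediator may lead them to a better one by drawing an action for
each player from a public joint distribution and revealing to each player
only her own action. If obeying is a best response, the distribution is a
correlated equilibrium~\cite{Aumann}.

Two ratios, due to Ashlagi et al.~\cite{AMT}, describe what such advice can
achieve. In terms of social cost, the \emph{Mediation Value} ($\MV$)
divides the cost of the best Nash equilibrium by that of the best
correlated equilibrium. The \emph{Enforcement Value} ($\EV$) divides the
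cost of the best correlated equilibrium by the least cost of any outcome.

\subsection{El Farol Game}

In Arthur's El Farol problem~\cite{Arthur}, each person either stays home
or visits a bar that is unpleasant when crowded. Mitsche, Saad and
Saia~\cite{MSS} study an extension in which a nearly empty bar can be
unpleasant too. Their main theorem gives its best correlated equilibrium,
and hence $\MV$ and $\EV$, in closed form.

\subsubsection{Motivation.}
The mediator of~\cite{MSS} is easy to describe: it sends either nobody or
one fixed fraction of the players to the bar. The work lies in excluding
all other distributions of attendance. We look for one inequality that
excludes them together.

\subsubsection{Formal Definition of the Extended El Farol Game.}
Fix $0<c<s_1$ and $s_2>0$. In the $(c,s_1,s_2)$-El Farol game, staying
costs $1$, and going costs
\[
f(x)=\begin{cases}
c-s_1x & \text{if } 0\le x\le c/s_1,\\
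s_2(x-c/s_1) & \text{if } c/s_1\le x\le 1,
\end{cases}
\]
where $x$ is the fraction of players who go. As in~\cite{MSS}, the game is
non-atomic, so one player cannot change $x$, and the mediator treats the
players symmetrically.

\subsubsection{Our Contributions.}
We give a new proof of the main theorem of~\cite{MSS}, stated below as
Theorem~\ref{thm:main}. It uses only linearity of expectation and the shape
of a parabola.
\begin{itemize}
\item For $c>1$, one inequality compares the proposed mediator with every
other mediator, including those with infinitely many attendance levels.
We do not reduce the number of levels, differentiate, or need to know
beforehand that an optimum exists. The equality case gives uniqueness of
the optimal distribution of attendance.
\item For $c\le1$, the same inequality shows that every correlated
equilibrium draws its attendance from the Nash equilibria.
\end{itemize}

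\subsubsection{Paper Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:def}
sets up the notation. Section~\ref{sec:results} gives the inequality, three
brief lemmas and the theorem. Section~\ref{sec:conclusion} closes with a
question, and Appendix~\ref{sec:proof} contains the proof of the theorem.

\section{Related Work}\label{sec:related}

\subsection{Mediation in the El Farol Game}

D\'{\i}az et al.~\cite{DMRS} give an El Farol example in which mediation
helps. Mitsche et al.~\cite{MSS} solve the whole three-parameter family.
Starting from an optimal mediator, they delete, move and merge attendance
levels until at most two remain, and then maximize a rational function by
differentiation. We keep their model, their function $\Delta$ and their
linear form of the incentive constraints, but assume none of their lemmas.
Theirs is the only earlier proof for all parameters that we know of.

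Koessler et al.~\cite{KST1} study correlated equilibria of general
non-atomic games, and bound the support of an optimal one by
Carath\'eodory's theorem. In~\cite{KST2}, they use the $(2,4,4)$-El Farol
game, written with payoffs, as an example.

\subsection{Convexity and Duality}

The work closest to ours in method is that of Rudov et al.~\cite{RSY}. For
symmetric games with two actions, they read an optimal correlated
equilibrium from the convex hull of a curve that records welfare and
incentives. In their example with a quadratic payoff, the optimum also
mixes zero participation with one positive level. In that picture, our
proof writes down a supporting line explicitly, so that the hull need not
be determined.

Adding a multiple of a constraint to the objective is standard weak
duality. Nadav and Roughgarden~\cite{NR} use duality to bound the cost of
correlated equilibria, and Le Treust and Tomala~\cite{LT} use a Lagrangian
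in constrained persuasion. Objectives that are first convex and then
concave are also familiar from persuasion~\cite{KMZ}.

In games with a convex cost potential, correlated equilibria are mixtures
of Nash equilibria~\cite{Neyman,KST1}. Our argument for $c\le1$ is in the
spirit of those results, although they do not apply here because $f$ is
not monotone.

\section{Definitions and Notations}\label{sec:def}

Put $a=c/s_1\in(0,1)$ and $b=a+1/s_2$. A player who goes instead of staying
saves
\begin{equation}\label{eq:delta}
\Delta(x)=1-f(x)=\begin{cases}
1-c+s_1x & \text{if } 0\le x\le a,\\
s_2(b-x) & \text{if } a\le x\le 1.
\end{cases}
\end{equation}
We write $\near{u}$ for the point of $[a,1]$ nearest to $u$. It is $a$ if
$u<a$, it is $1$ if $u>1$, and it is $u$ otherwise.

\begin{definition}
In the \emph{configuration} $C(x)$, a fraction $x$ of the players is told
to go and the rest are told to stay. A \emph{configuration distribution}
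is the law of a random fraction $X\in[0,1]$. We write
$\D\{(C(0),p),(C(x),1-p)\}$ for the law that gives $0$ with probability
$p$ and $x$ otherwise.
\end{definition}

This includes the finitely supported distributions of~\cite{MSS}. It also
includes single configurations, which their theorem needs when $c\le1$ or
$p=0$.

By symmetry, given $X$, a player is told to go with probability $X$. Her
expected saving from going, multiplied by the probability of the advice,
is therefore
\[
G(X)=\E[X\Delta(X)]\qquad\text{or}\qquad S(X)=\E[(1-X)\Delta(X)],
\]
according as she is told to go or to stay.

\begin{definition}
The law of $X$ is a \emph{correlated equilibrium} if both kinds of advice
are worth obeying, that is, if $G(X)\ge0$ and $S(X)\le0$. A \emph{mediator}
draws its configuration from such a law.
\end{definition}

Without a mediator, even mixed strategies produce a fixed attendance $x$,
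since the game is non-atomic. It is a \emph{Nash equilibrium} if
$x\Delta(x)\ge0$ and $(1-x)\Delta(x)\le0$. Thus the Nash equilibria are the
constant correlated equilibria.

For a population of size $n$, the social cost of $C(x)$ is $h(x)n$, where
\[
h(x)=xf(x)+(1-x)=1-x\Delta(x).
\]
The expected social cost of $X$ is $(1-G(X))n$, so a best correlated
equilibrium is one that maximizes $G$.

\section{Our Results}\label{sec:results}

For $t\ge0$, define
\[
\varphi_t(x)=(x-t)\Delta(x).
\]
Since $x-t=(1-t)x-t(1-x)$, every correlated equilibrium $X$ satisfies
\begin{equation}\label{eq:key}
\E[\varphi_t(X)]=(1-t)G(X)-tS(X)\ \ge\ (1-t)G(X).
\end{equation}
To use this inequality, we locate the maximum of $\varphi_t$. We then find
the optimal social cost and the best Nash equilibrium, and state the
theorem.

\begin{lemma}\label{lem:shape}
Every maximizer of $\varphi_t$ on $[0,1]$ is either $0$ or
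$\near{(b+t)/2}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:delta}, $\varphi_t$ is a quadratic with leading coefficient
$s_1>0$ on $[0,a]$, so it has no maximizer in $(0,a)$. On $[a,1]$ it equals
$s_2(x-t)(b-x)$, a downward parabola with vertex at $(b+t)/2$. \qed
\end{proof}

\begin{lemma}\label{lem:opt}
The optimal social cost is $h(y^*)n$, where $y^*=\near{b/2}$.
\end{lemma}

\begin{proof}
We have $h=1-\varphi_0$ and $\varphi_0(0)=0<a=\varphi_0(a)$. Apply
Lemma~\ref{lem:shape}. \qed
\end{proof}

\begin{lemma}\label{lem:nash}
The attendance $z=\min(b,1)$ is a best Nash equilibrium, and its social
cost is $\min(f(1),1)\,n$.
\end{lemma}

\begin{proof}
A Nash equilibrium $x<1$ has $\Delta(x)\le0\le x\Delta(x)$, so
$x\Delta(x)=0$ and its cost is $n$. If $b<1$, then $\Delta(b)=0$ and
$f(1)>1$, so $b$ is an equilibrium and $1$ is not. If $b\ge1$, then
$f(1)\le1$, so $1$ is an equilibrium of cost $f(1)n\le n$. \qed
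\end{proof}

\begin{theorem}[Mitsche, Saad and Saia~\cite{MSS}]\label{thm:main}
Consider the $(c,s_1,s_2)$-El Farol game with $0<c<s_1$ and $s_2>0$, and let
$y^*=\near{\frac12(\frac{c}{s_1}+\frac1{s_2})}$.

If $c\le1$, a best Nash equilibrium is also a best correlated equilibrium,
so $\MV=1$ and $\EV=\min(f(1),1)/h(y^*)$.

If $c>1$, set
\begin{gather*}
\lambda=c\Big(\frac1{s_1}+\frac1{s_2}\Big)
-\sqrt{\frac{c\,(\frac1{s_1}+\frac1{s_2})(c-1)}{s_2}},\\
x^*=\near{\lambda},\qquad
p=\frac{(1-x^*)(1-f(x^*))}{(1-x^*)(1-f(x^*))+c-1}.
\end{gather*}
Then $\D\{(C(0),p),(C(x^*),1-p)\}$ is the unique best correlated
equilibrium, and
\begin{enumerate}
\item[1)] its expected social cost is $\big(p+(1-p)h(x^*)\big)n$;
\item[2)] $\MV=\min(f(1),1)\big/\big(p+(1-p)h(x^*)\big)$;
\item[3)] $\EV=\big(p+(1-p)h(x^*)\big)\big/h(y^*)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. For $c>1$, it chooses $t$ so that
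$\varphi_t$ has the same value at $0$ and at $x^*$. In the $(2,4,4)$-game,
for example, $x^*=\frac12$ and $p=\frac13$, and this choice is $t=\frac14$.
Then $\varphi_t$ equals $\frac14(4x-1)^2$ on $[0,\frac12]$ and
$\frac14-(2x-1)^2$ on $[\frac12,1]$. It never exceeds $\frac14$,
so~\eqref{eq:key} gives $G\le\frac13$, and the stated mediator attains this
bound.

\section{Conclusion}\label{sec:conclusion}

We have derived the best mediator of the extended El Farol game, with its
Mediation Value and Enforcement Value, from the functions
$(x-t)\Delta(x)$. Two configurations suffice because each of these
functions has at most two maximizers.

Mitsche et al.\ ask how many configurations are needed when there are
$k>2$ actions. Inequality~\eqref{eq:key} has an analogue there, with one
multiplier for each ordered pair of distinct actions. For which costs can
those multipliers be written down explicitly?

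\appendix
\section{Appendix - Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We treat $c>1$ first, then $c\le1$, and finally read off the two ratios.

\subsection{An Optimal Mediator for $c>1$}

Let $A=c(\frac1{s_1}+\frac1{s_2})$. Then $A-b=(c-1)/s_2>0$, and
\[
\lambda=A-\sqrt{A(A-b)}<A-(A-b)=b.
\]
Hence $a\le x^*<b$, so $\Delta(x^*)>0$ and $0\le p<1$. Let $X^*$ have the
law in the theorem. Its weight $p$ is the unique solution of
\begin{equation}\label{eq:p}
p(1-c)+(1-p)(1-x^*)\Delta(x^*)=0,
\end{equation}
which says that $S(X^*)=0$. Also $G(X^*)=(1-p)x^*\Delta(x^*)>0$. Thus $X^*$
is a correlated equilibrium.

Now choose
\[
t=\frac{x^*(b-x^*)}{A-x^*},\qquad\text{so that}\quad 0<t<x^*\le1.
\]
Using $\varphi_t(0)=s_2t(A-b)$ and $(A-\lambda)^2=A^2-Ab$, we obtain
\begin{gather}
\varphi_t(x^*)-\varphi_t(0)=s_2\big(x^*(b-x^*)-t(A-x^*)\big)=0,
\label{eq:tie}\\
(A-x^*)(b+t-2x^*)=(x^*)^2-2Ax^*+Ab=(A-x^*)^2-(A-\lambda)^2.
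\label{eq:side}
\end{gather}
As $A-x^*$ and $A-\lambda$ are positive, \eqref{eq:side} shows that
$(b+t)/2-x^*$ has the same sign as $\lambda-x^*$. This sign is negative
only if $x^*=a$, and positive only if $x^*=1$. Therefore
$\near{(b+t)/2}=x^*$. By Lemma~\ref{lem:shape} and~\eqref{eq:tie}, the
maximizers of the continuous function $\varphi_t$ are exactly $0$ and
$x^*$.

Since $X^*$ takes no other values and $S(X^*)=0$, \eqref{eq:key} gives, for
every correlated equilibrium $X$,
\[
(1-t)G(X)\ \le\ \E[\varphi_t(X)]\ \le\ \E[\varphi_t(X^*)]\ =\ (1-t)G(X^*).
\]
As $t<1$, $X^*$ is optimal. If $X$ is optimal too, both inequalities are
tight. The first gives $S(X)=0$, because $t>0$, and the second gives
$X\in\{0,x^*\}$ almost surely. Then $\Pr(X=0)$ solves~\eqref{eq:p}, so it
equals $p$.

\subsection{An Optimal Mediator for $c\le1$}

Take $t=z=\min(b,1)$. By~\eqref{eq:delta}, $\Delta(x)\ge0$ for $x\le z$ and
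$\Delta(x)<0$ for $z<x\le1$. Hence $\varphi_z\le0$ on $[0,1]$. For a
correlated equilibrium $X$, however, \eqref{eq:key} gives
$\E[\varphi_z(X)]\ge(1-z)G(X)\ge0$. So, almost surely, $X=z$ or
$\Delta(X)=0$. In either case the attendance is a Nash equilibrium. Thus
$X$ costs at least as much as a best Nash equilibrium, which is itself a
correlated equilibrium.

\subsection{The Mediation Metrics}

For $c>1$, the best correlated equilibrium costs
$\E[h(X^*)]\,n=\big(p+(1-p)h(x^*)\big)n$. For $c\le1$, it costs
$\min(f(1),1)\,n$ by Lemma~\ref{lem:nash}. All social costs are positive,
since $f\ge0$ and $f(1)>0$. Taking ratios with the costs in
Lemmas~\ref{lem:nash} and~\ref{lem:opt} gives the stated values of $\MV$ and
$\EV$. \qed

\end{document}
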